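\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\RA}{\mathrm{RA}}
\newcommand{\CE}{\mathrm{CE}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{\textbf{Stable Policy Learning from a Second Moment}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment policy fitted to an experiment inherits the randomness of that experiment.
Barnhard, Opocher, and Singh show that when no single observation can move welfare much, welfare has a small variance and a Gaussian lower tail.
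Their proof invokes the inequalities of Efron--Stein, Popoviciu, and McDiarmid.
How little is needed to reach the same conclusions?
We derive both, with the same constants, from one comparison between the second moment of a positive variable and its squared mean.
The comparison is proved by completing a square.
It shows that a normalized exponential moment satisfies $N(2u)\leq N(u)^2$, and repeated halving gives $N\leq1$.
The proof uses no martingale differences, no change of measure, and no form of Hoeffding's lemma.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An experiment is usually run once, so the welfare of the policy it recommends is a single draw from a distribution. The main theorem of \citet[Theorem~1]{bos2026} controls this distribution through one number, the largest change $\beta$ in welfare that a single observation can cause. With $n$ independent observations, welfare has variance at most $n\beta^2/4$, and it falls short of its mean by $t$ or more with probability at most $\exp\{-2t^2/(n\beta^2)\}$.

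The work behind that theorem lies in the results it cites, above all the bounded-differences inequality of \citet{mcdiarmid1989}. A simpler proof must therefore simplify the proof of that inequality, and it must keep the constant. The familiar elementary argument, based on $\cosh h\leq e^{h^2/2}$, loses a factor of four in the exponent. The standard repair is Hoeffding's lemma, which is proved by bounding the second derivative of a log-moment generating function.

Our contribution is a proof that keeps the constant and needs no repair. We compare $\E(g^2)$ with $\{\E(g)\}^2$, where $g$ is an exponential of welfare. Their ratio does not change when $g$ is rescaled. For one observation we may therefore assume that $e^{-h}\leq g\leq e^h$, wherever the mean lies, and then
\[
\E(g^2)\leq 2\cosh(h)\,\E(g)-1\leq\{\cosh(h)\,\E(g)\}^2.
\]
The factors multiply across observations. The result relates the exponential moment of welfare at $2u$ to the one at $u$, and both parts of the theorem follow by letting $u$ shrink.

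\subsection{Related work}

The theorem and its economic setting are due to \citet{bos2026}. Its probabilistic content is classical. \citet{mcdiarmid1989} obtains the tail bound by applying the lemma of \citet{hoeffding1963} to martingale differences. The martingale can be recast as an induction on coordinates \citep[Section~2.1]{tao2012}, and Hoeffding's lemma has a short proof by exponential tilting \citep[Lemma~2.2]{blm2013}. Together these give the simplest sharp proof we know, which is our benchmark. The more elementary argument of \citet{azuma1967} gives the weaker constant; \citet[Appendix~A.2]{wei2026} is a recent example of its use. Other sharp proofs use entropy \citep{maurer2012} or transportation \citep{marton1986}, and are surveyed by \citet{raginsky2014}.

Both of our devices are borrowed. The first is the inequality displayed above, which is the reverse Cauchy--Schwarz inequality of \citet{polya1925} and \citet{kantorovich1948}. We prove it in the manner of \citet{diaz1963}. Its closest use in concentration is by \citet[Proposition~2.1.1]{talagrand1995}, who multiplies the same constant across coordinates to control the Hamming distance to a set. That argument gives half the sharp exponent, and Talagrand recovers the rest from a second inequality proved by differentiating twice (his Lemma~2.2.2). \citet{milman2020} studies the general relation between concentration and reverse H\"older inequalities for log-Lipschitz functions, the family to which Lemma~\ref{lem:second} belongs.

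The second device is repeated halving of the argument of a moment generating function. It is the standard route from a Poincar\'e inequality to concentration \citep{aida1994,bobkov1997}, and \citet[Section~3.6]{blm2013} combine it with the inequality of \citet{efron1981}. In those arguments the recursion carries a factor of the form $(1-Cu^2)^{-1}$, so it holds only for small $u$ and yields exponential tails. Our observation is that the Kantorovich factor makes the recursion hold for every $u$, and that halving then returns exactly McDiarmid's constant. We are not aware of an earlier proof along these lines. We claim only the combination.

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:main} states the second-moment bound, the theorem, and a consequence for utility. Section~\ref{sec:discussion} compares the proof with its predecessors. Appendix~\ref{app:proofs} contains the complete proofs.

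\section{Welfare across training samples}\label{sec:setting}

This section recalls the objects from \citet{bos2026} that appear in the theorem.

\subsection{Data setting}

A member of the population has covariates $X$ and integrable potential outcomes $Y(0)$ and $Y(1)$. A policy $G$ treats that person with probability $G(X)$ and has welfare
\[
W(G)=\E\bigl[G(X)Y(1)+\{1-G(X)\}Y(0)\bigr].
\]
Let $W^\star$ be the largest attainable welfare. An algorithm $A$ turns a sample $S=(S_1,\ldots,S_n)\in\cS^n$ into a policy, whose welfare $Z_A=W\{A(S)\}$ is a measurable function of $S$. The measurable space $\cS$ is arbitrary, and the observations need not share a distribution.

\subsection{Risk-aware regret}

An algorithm is charged for low average welfare and, at a price $\rho\geq0$, for variable welfare. Its expected regret and risk-aware regret are
\[
R(A)=W^\star-\E(Z_A),
\qquad
R_{\RA}(A)=R(A)+\rho\V(Z_A).
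\]
We work with the shortfall $F=\E(Z_A)-Z_A$. It has mean zero, and
\begin{equation}\label{eq:dictionary}
R_{\RA}(A)=R(A)+\rho\E(F^2),
\qquad
W^\star-W\{A(S)\}=R(A)+F.
\end{equation}

\section{The role of the second moment}\label{sec:main}

We first turn stability into a bound on a second moment. The theorem and its utility counterpart both follow from that bound.

\subsection{Welfare stability}

Write $S^{i\leftarrow s'}$ for the sample $S$ with $s'$ in position $i$.

\begin{definition}[Welfare stability; \citealp{bos2026}]
The largest effect of one observation on welfare is
\[
\beta_n(A)=\sup_{S\in\cS^n,\ 1\leq i\leq n,\ s'\in\cS}
\bigl|W\{A(S)\}-W\{A(S^{i\leftarrow s'})\}\bigr|.
\]
\end{definition}

Exponentiation turns this bound on differences into a bound on ratios: one observation changes $e^{uF}$ by a factor of at most $e^{|u|\beta_n(A)}$. The next lemma concerns any positive function with such a property.

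\begin{lemma}[Second moment under bounded ratios]\label{lem:second}
Let $S_1,\ldots,S_n$ be independent and let $h\geq0$. Suppose $g:\cS^n\to(0,\infty)$ is measurable and $g(s)\leq e^{2h}g(\tilde s)$ whenever $s,\tilde s\in\cS^n$ differ in one coordinate. Then
\[
\E\{g(S)^2\}\leq e^{nh^2}\,[\E\{g(S)\}]^2.
\]
\end{lemma}

Nothing in the lemma is centered. Averaging over an observation preserves the hypothesis, so the case $n=1$ can be applied $n$ times.

\subsection{Main result}

We now state the theorem, with its original hypotheses and constants.

\begin{theorem}[Stable policy learning; \citealp{bos2026}, Theorem~1]\label{thm:main}
Let the observations $S_1,\ldots,S_n$ be independent, and let $A$ be an algorithm with $\beta_n(A)<\infty$. For all $\rho\geq0$ and $t>0$,
\[
R_{\RA}(A)\leq R(A)+\rho\,\frac{n\beta_n(A)^2}{4}
\]
and
\[
\Pp\bigl[W^\star-W\{A(S)\}\geq R(A)+t\bigr]
\leq\exp\left\{-\frac{2t^2}{n\beta_n(A)^2}\right\}.
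\]
The last bound is read as zero when $\beta_n(A)=0$.
\end{theorem}

The proof follows a single function. With $v=n\beta_n(A)^2/4$, let
\begin{equation}\label{eq:N}
N(u)=\E\bigl(e^{uF-vu^2/2}\bigr).
\end{equation}
Lemma~\ref{lem:second} says that $N(2u)\leq N(u)^2$. If $\log N$ were positive somewhere, each halving of $u$ would thus leave at least half of it. But $\log N(u)=O(u^2)$ near zero, so $N\leq1$ everywhere. This inequality gives the variance bound as $u\to0$ and the tail bound at $u=t/v$.

\begin{remark}[Relation to bounded differences]
The policy setting offers no shortcut. Given a measurable $f:\cS^n\to[0,T]$ with $T>0$, take $Y(0)=0$ and $Y(1)=T$, and let $A(S)$ treat everyone with probability $f(S)/T$. Then $Z_A=f(S)$. Accordingly, our proof uses no property of welfare beyond its bounded differences.
\end{remark}

\subsection{Utility interpretation}

The recursion has a meaning for a researcher with constant absolute risk aversion (CARA) $\gamma>0$. Her certainty equivalent is $\CE_\gamma(A)=-\gamma^{-1}\log\E(e^{-\gamma Z_A})$, and her risk premium is $\pi(\gamma)=\E(Z_A)-\CE_\gamma(A)$.

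\begin{corollary}[Doubling risk aversion]\label{cor:cara}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\gamma>0$,
\[
\pi(2\gamma)\leq\pi(\gamma)+\frac{\gamma n}{8}\beta_n(A)^2,
\qquad
W^\star-\CE_\gamma(A)\leq R(A)+\frac{\gamma n}{8}\beta_n(A)^2.
\]
\end{corollary}

The second inequality is Proposition~1 of \citet{bos2026}. The first explains it. We compare the researcher with one who is half as risk averse, then with one who is a quarter as risk averse, and so on. The costs form a geometric series, and the premium vanishes in the risk-neutral limit.

\section{Discussion}\label{sec:discussion}

The original proof treats the two conclusions separately and cites three inequalities. The benchmark described in the introduction is more economical, especially if one uses the standard device of reading the variance from the exponential moment near zero, as we also do. Table~\ref{tab:comparison} therefore compares our proof with that version.

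\begin{table}[ht]
\centering
\small
\caption{What each self-contained proof requires}\label{tab:comparison}
\medskip
\begin{tabular}{L{0.19\textwidth}L{0.39\textwidth}L{0.32\textwidth}}
\toprule
Task & Benchmark & This paper\\
\midrule
One observation
& Differentiate a log-moment generating function twice; identify a variance under a tilted law; bound it by the range; integrate twice
& Complete a square; use $\cosh h\leq e^{h^2/2}$\\
\addlinespace
All observations
& Split off centered increments and bound each one conditionally
& Average out one coordinate at a time\\
\addlinespace
Conclusion
& Expand at zero; apply Markov's inequality
& Expand at zero; halve; apply Markov's inequality\\
\bottomrule
\end{tabular}
\end{table}

The main saving is in the first row, where Hoeffding's lemma and its proof give way to $2x-1\leq x^2$ and a comparison of two power series. The one added step, halving, takes a line and reuses the expansion that the variance bound needs anyway. The benchmark can also be written briefly, so the gain lies in what the reader must know more than in the number of lines. The entire argument uses Fubini's theorem, Markov's inequality, and the exponential series.

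The further results of \citet{bos2026} on policy-vote bagging and minimax rates have separate proofs, which we do not revisit.

\appendix
\section{Proofs for Section 3}\label{app:proofs}

\subsection{Welfare stability}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Any two values of $g$ are within a factor $e^{2nh}$ of each other, so $g$ is bounded above and away from zero. We use induction on $n$.
\begin{enumerate}
\item We complete a square when $n=1$.
Multiplying $g$ by a positive constant affects neither the hypothesis nor the conclusion. We may thus assume $\inf g=e^{-h}$, so that $e^{-h}\leq g\leq e^h$. With $c=\cosh h$,
\[
0\leq(g-e^{-h})(e^h-g)=2cg-1-g^2.
\]
Taking expectations,
\[
\E(g^2)\leq2c\,\E(g)-1\leq c^2\{\E(g)\}^2\leq e^{h^2}\{\E(g)\}^2.
\]
The middle inequality is $2x-1\leq x^2$. The last is $\cosh h\leq e^{h^2/2}$, which holds term by term because $(2j)!\geq2^jj!$.

\item We average out the last observation when $n>1$.
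Let
\[
\bar g(s_1,\ldots,s_{n-1})=\E\{g(s_1,\ldots,s_{n-1},S_n)\}.
\]
Integrating the hypothesis over the last coordinate shows that $\bar g$ satisfies it too. Apply Step~1 in the last coordinate with the others fixed, and then apply the induction hypothesis to $\bar g$. By independence and Fubini's theorem,
\[
\E(g^2)\leq e^{h^2}\E(\bar g^2)\leq e^{nh^2}\{\E(\bar g)\}^2=e^{nh^2}\{\E(g)\}^2.\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\beta=\beta_n(A)$ and $v=n\beta^2/4$. Any two samples are linked by $n$ replacements, so $|F|\leq n\beta$. This settles the case $\beta=0$, and we assume $\beta>0$. Since $F$ is bounded and has mean zero, expanding the exponential in \eqref{eq:N} gives
\begin{equation}\label{eq:expansion}
N(u)=1+\tfrac12\{\E(F^2)-v\}u^2+O(|u|^3)
\qquad\text{as }u\to0.
\end{equation}
\begin{enumerate}
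\item We show that $N\leq1$.
For real $u$, Lemma~\ref{lem:second} applies to $g=e^{uF}$ with $h=|u|\beta/2$, for which $nh^2=vu^2$. Hence
\begin{equation}\label{eq:doubling}
N(2u)=e^{-2vu^2}\E(g^2)\leq e^{-vu^2}\{\E(g)\}^2=N(u)^2.
\end{equation}
Fix $u$, iterate $k$ times, and use \eqref{eq:expansion}:
\begin{equation}\label{eq:halving}
N(u)\leq N(u/2^k)^{2^k}=\{1+O(4^{-k})\}^{2^k}\longrightarrow1
\qquad\text{as }k\to\infty.
\end{equation}

\item We read off both conclusions.
Because $N\leq1$, the coefficient of $u^2$ in \eqref{eq:expansion} cannot be positive. Thus $\E(F^2)\leq v$. Markov's inequality with $u=t/v$ gives
\[
\Pp(F\geq t)\leq e^{-ut}\E(e^{uF})=e^{-ut+vu^2/2}N(u)\leq e^{-t^2/(2v)}=e^{-2t^2/(n\beta^2)}.
\]
By \eqref{eq:dictionary}, these are the two assertions of the theorem.\qedhere
\end{enumerate}
\end{proof}

\subsection{Utility interpretation}

\begin{proof}[Proof of Corollary~\ref{cor:cara}]
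The definitions give
\[
\pi(\gamma)=\frac{\log\E(e^{\gamma F})}{\gamma}=\frac{\gamma v}{2}+\frac{\log N(\gamma)}{\gamma}.
\]
By \eqref{eq:doubling}, the last term does not increase when $\gamma$ is doubled, so $\pi(2\gamma)\leq\pi(\gamma)+\gamma v/2$. By \eqref{eq:halving}, that term is nonpositive, so $W^\star-\CE_\gamma(A)=R(A)+\pi(\gamma)\leq R(A)+\gamma v/2$. Finally, $\gamma v/2=\gamma n\beta_n(A)^2/8$.
\end{proof}

\end{document}
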